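# Cells Before Averages: Optimal Multidimensional Learning with Entropy Costs and Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A producer who combines several inputs can learn about one input on average (an *average*) or about a combination of inputs (a *cell*). I study sequential learning in which each signal concerns one average or one cell and is charged by its Shannon information, at a separate price for each type. The model has any number of inputs with unlimited levels, a Gaussian random-effects prior, and a bounded monotone payoff, which may be binary. With more than two inputs, a cell may fix only some of them. I find the optimal value and an optimal strategy in the limit where good combinations are rare and information is correspondingly cheap.

There are three regimes. Cells alone are optimal if they cost no more than averages. Averages alone ("selective learning") are optimal once the price ratio reaches an explicit threshold, which exceeds two. In between, the producer fixes the inputs one at a time and, for some inputs, screens candidates with the expensive cell before consulting the cheap average. In that range, starting with averages and switching permanently to cells is strictly suboptimal whenever learning is worthwhile.

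## 1 Introduction

A farmer who adopts a new seed must also decide how much pesticide, fertilizer and water to use with it. Information on how an input performs on average is often cheap, but it says nothing about how the inputs fit together. Information on a particular combination is more relevant and more expensive.

Ghosh (2018) formulated this choice between averages and cells as a sequential learning problem. Her motivation was Indian cotton farmers who adopted pest-resistant seed and kept their pesticide use high. She asked how a producer should learn, and when he should rely on averages alone. Her answer, under a restriction on the prior, is that averages come first and any switch to cells is permanent. She states it for fixed observation costs (her Theorem 1) and for noisy signals with entropy costs (her Proposition 3). She does not compute the value of learning or the cutoffs between regimes.

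This paper answers both questions for entropy costs. Each of $d$ inputs has unlimited levels. The payoff is a bounded monotone function of a score, which is a sum of independent Gaussian main effects and interactions. A cell is any combination of two or more inputs. I take the limit in which good scores are exponentially rare and the prices of information shrink at the matching rate. Strategies may be fully adaptive and may use any number of arbitrarily weak signals.

Let $\lambda_a\le\lambda_c$ be the prices of averages and cells. I find that reaching a score $y$ costs $y^2/(2R^*)$, where

$$
R^*=\max_{\text{orders of the inputs}}\ \sum_{k=1}^d\max\left\{\frac{a_k}{\lambda_a},\ \frac{(a_k+b_k)^2}{\lambda_a a_k+\lambda_c b_k}\right\}. \tag{1}
$$

Here $a_k$ is the variance of input $k$'s main effect, and $b_k$ is the variance of its interactions with the inputs that precede it.

The formula describes the strategy. The decision maker (DM) fixes the inputs one at a time. He chooses each either by averages alone or by a two-stage search, in which a noisy cell signal shortlists levels and their averages decide among them. So the cell is used when a candidate is most uncertain, and the average afterwards.

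The formula also gives the condition for selective learning. Averages alone attain $R^*$ exactly when $\lambda_c/\lambda_a$ is at least two plus the largest ratio of an input's total interaction variance to its main-effect variance. For price ratios strictly between one and this threshold, no averages-first strategy attains $R^*$.

The main work is the upper bound. Counting information is not enough, because it would let the DM select strongly on cheap main effects and weakly on expensive interactions. I show that affordable strategies cannot do this. When the DM selects a level, each of its interactions with earlier levels is either ignored or selected at least as intensely as the main effect. The tool behind this result holds for arbitrary priors.

Section 2 gives an example and Section 3 the model. Section 4 solves it. Section 5 has two results for arbitrary priors, and Section 6 considers price changes. Section 7 reviews related work and Section 8 concludes. The appendix contains the proofs.

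## 2 Example: Seed and Pesticide

The score of a seed–pesticide pair is the sum of a seed effect, a pesticide effect and a match effect. Each is $N(0,1/L)$ with $L$ large. The crop pays 1 if the score is at least 2, and 0 otherwise. One nat of information costs $1/L$ from averages and $2/L$ from cells. Finding an $N(0,v/L)$ variable above $x$ takes about $Lx^2/(2v)$ nats.

Using only averages, the farmer finds a seed and a pesticide with effect 1 each, at cost 1. Finding a seed with effect 1 and then searching its cells also costs 1. Using only cells costs $4/3$. None of these plans makes a profit.

Now let him find a seed with effect $6/7$, at cost $18/49$. A pesticide that succeeds with this seed typically has own effect $4/7$ and match effect $4/7$. For each pesticide in turn, he takes a cell signal that always rings on a success and rings falsely with probability about $e^{-8L/49}$. The false alarms make the signal cheap, with total cost $16/49$. When it rings, he checks whether the pesticide's own effect is near $4/7$ or higher. This removes the false alarms at cost $8/49$.

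The total is $6/7$, so he earns $1/7$. The results below show that, as $L\to\infty$, no strategy earns more and the best averages-first strategy earns zero.

## 3 Model

### 3.1 Primitives

There are $d\ge2$ inputs, each with levels $1,2,\dots$. A *combination* $s$ specifies one level for each input in a nonempty set $T(s)\subseteq\{1,\dots,d\}$. It is *full* if it specifies every input. I treat a combination as a set of levels, so $c\subseteq s$ means that $s$ extends $c$.

Every combination $c$ has an effect $G_c$. Given weights $\sigma_T\ge0$ and a scale $L$, the *score* of $s$ is

$$
Z(s)=L^{-1/2}\sum_{c\subseteq s}\sigma_{T(c)}G_c .
$$

A full combination $x$ pays $\varphi(Z(x))$. Write $\sigma_k=\sigma_{\{k\}}$ and $a_k=\sigma_k^2$. An *interaction* is a set $T$ with $|T|\ge2$ and $\sigma_T>0$.

**Assumption 1.** Every $a_k$ is positive and there is at least one interaction. The function $\varphi:\mathbb R\to[0,1]$ is nondecreasing, right-continuous and not constant.

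Step functions $\varphi$ give binary output or finitely many output levels.

### 3.2 Information

#### 3.2.1 Prior

The state $\omega=(G_c)$ consists of independent standard normal variables. The *productivity* of $s$ is

$$
\pi(s)=E[\varphi(Z(x))\mid G_c,\ c\subseteq s],
$$

where $x$ is any full extension of $s$. It is the payoff of $s$ averaged over the levels of the unspecified inputs. It is always a function of $Z(s)$. When $s$ is not full, this function is a Gaussian smoothing of $\varphi$ and is therefore strictly increasing.

A combination of one input is an *average*, and a combination of two or more is a *cell*. Both are called *sources*. For $d=2$ these are the margins and entries of a payoff matrix.

#### 3.2.2 Learning Technology

In round $t$, given the history, the DM picks a source $s_t$ and a signal law $q_t(\cdot\mid\pi(s_t))$ on a countable set. He observes a draw from it and updates by Bayes' rule. He can randomize by using uninformative signals. With probability one he eventually stops and chooses a full combination $X$.

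#### 3.2.3 Cost of Learning

Let $p_t$ be the law of the round-$t$ signal given the history alone. The *information* of the round is $E\,\mathrm{KL}(q_t\Vert p_t)$, the mutual information between signal and state given the history. Logarithms are natural. Let $I_a$ and $I_c$ be the total information from averages and from cells. The cost is

$$
(\lambda_aI_a+\lambda_cI_c)/L,\qquad \lambda_a,\lambda_c>0 .
$$

## 4 Decision Problem

The DM maximizes $E\varphi(Z(X))$ minus the cost. I let $L\to\infty$ with all other parameters fixed. Define

$$
w(R)=\max_{y\ge0}\Big\{\varphi(y)-\frac{y^2}{2R}\Big\}.
$$

**Definition 1.** A class of strategies has *efficiency* $R$ if, for every $\varphi$ satisfying Assumption 1, the supremum of its net payoffs converges to $w(R)$.

Let $z_T=G_{X_T}/\sqrt L$ be the normalized effects of the chosen combination, so that $Z(X)=\sum_T\sigma_Tz_T$. Constants $C$ may change from line to line. They never depend on $L$ or on the strategy.

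**Lemma 1.** For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that every strategy satisfies

$$
I_a+I_c\ge\frac{(1-\varepsilon)L}{2}\,E\sum_Tz_T^2-C_\varepsilon,\qquad
I_c\ge\frac{(1-\varepsilon)L}{2}\,E\sum_{|T|\ge2}z_T^2-C_\varepsilon .
$$

The DM pays for the rarity of what he finds, and only cells can pay for interactions.

### 4.1 Learning by Cells only

**Lemma 2.** Strategies that use only cells have efficiency $R_c=\sum_T\sigma_T^2/\lambda_c$. If $\lambda_c\le\lambda_a$, this is also the efficiency of all strategies.

Here the DM scans unrelated full cells until one reaches his target.

### 4.2 Learning by Averages only

**Lemma 3.** Strategies that use only averages have efficiency $R_a=\sum_ka_k/\lambda_a$.

Here he selects each input separately and gains nothing from interactions.

### 4.3 Both types of Learning

Call a strategy *averages-first* if it never uses an average after a cell.

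**Lemma 4.** If $\lambda_a\le\lambda_c$, averages-first strategies have efficiency

$$
R_{ac}=\max_{B\subseteq\{1,\dots,d\}}\Big\{\sum_{k\in B}\frac{a_k}{\lambda_a}+\sum_{T\not\subseteq B}\frac{\sigma_T^2}{\lambda_c}\Big\}.
$$

The set $B$ contains the inputs chosen by averages. The DM can afford only a few good levels of each, which is too few to contain a rare match.

The next lemma restricts all strategies. Think of $z_T/\sigma_T$ as the intensity with which effect $T$ has been selected.

**Definition 2.** A vector $z$ is *attainable* if, for some order of the inputs, every interaction $T$ with last input $k$ satisfies

$$
z_T=0,\quad\text{or}\quad z_k\le0,\quad\text{or}\quad z_T/\sigma_T\ge z_k/\sigma_k .
$$

**Lemma 5.** For large $L$, under any strategy with cost at most 1, the vector $z$ lies within distance $C\log L/\sqrt L$ of an attainable vector with probability at least $1-C/L$.

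To see why, consider the first source through which a level attracts the DM's attention. That source reports only a sum. It cannot tell a level with a large main effect and a small interaction from a level with the same sum split evenly. Levels of the second kind are exponentially more common, and noticing them all is unaffordable. Interactions that are not part of this first source cannot be selected later, because only polynomially many levels ever attract attention.

### 4.4 Full Model

Given an order of the inputs, let $b_k$ be the sum of $\sigma_T^2$ over the interactions whose last input is $k$. A *sweep* fixes the inputs in this order, using one of two steps for each.

- **Average step.** Scan the levels until one has a high enough average.
- **Two-stage step.** For each level in turn, take a noisy signal about the cell it forms with the levels already fixed. If the signal is positive, check the level's average. Keep the first level that passes both.

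**Theorem 1.** Suppose Assumption 1 holds and $\lambda_a\le\lambda_c$. Then the optimal net payoff converges to $w(R^*)$ as $L\to\infty$, where $R^*$ is given by (1). Sweeps with binary signals attain this limit. They follow a maximizing order in (1) and use the two-stage step for the inputs whose second term is strictly larger.

### 4.5 Selective Learning

Set $R^*=R_c$ when $\lambda_c\le\lambda_a$. This agrees with (1) at equal prices. Define

$$
r=\frac{\lambda_c}{\lambda_a},\qquad \bar r=2+\max_k\frac1{a_k}\sum_{T\ni k,\ |T|\ge2}\sigma_T^2 .
$$

**Theorem 2.** Under Assumption 1:

1. If $r\le1$, then $R^*=R_c>R_a$. Cells alone are asymptotically optimal.
2. If $1<r<\bar r$, then $R_{ac}<R^*\le\frac43R_{ac}$. Whenever $w(R^*)>\varphi(0)$, averages-first strategies earn strictly less than the optimum in the limit.
3. If $r\ge\bar r$, then $R^*=R_a$. Selective learning is asymptotically optimal.

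The cutoffs do not depend on $\varphi$. There are no fixed costs, so one might expect the DM always to select a little on interactions. Lemma 5 rules this out. To use an interaction at all he must select it as intensely as a main effect, and above $\bar r$ this is not worth the price.

### 4.6 Discussion of assumptions

Entropy costs make nearly uninformative signals nearly free, and the optimal strategy uses exponentially many of them. The model therefore describes a cost of attention. It does not describe a fee per field trial, and I do not solve the fixed-cost problem.

Ghosh's Proposition 3 has finitely many levels and excludes priors with what she calls crucial cells. I use unlimited levels and do not impose her condition. Theorem 2 shows that her order fails for this class of priors. It is not a literal counterexample to her statement.

For $d>2$, the sweeps use cells that fix only some inputs. If only averages and full cells are available, $w(R^*)$ remains an upper bound, but I do not claim that it is attained.

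## 5 Extension: Arbitrary Priors

Two forces drive Theorem 1: fine signals are useful early, and it is hard to select on more than one source. Each has a counterpart that needs no Gaussian prior and no limit.

First take finite sets of states and actions, any prior, any payoff $u(x,\omega)$, and any statistic $A=A(\omega)$. *Coarse* signals depend only on $A$ and cost $\lambda_a$ per nat. *Fine* signals are unrestricted and cost $\lambda_c\ge\lambda_a$. Let

$$
\bar V=\max_{P(x\mid\omega)}\big\{Eu(X,\omega)-\lambda_aI(X;A)-\lambda_cI(X;\omega\mid A)\big\},
$$

and let $I^*$ be the value of $I(X;A)$ at a maximizer.

**Proposition 1.** No strategy earns more than $\bar V$. One fine signal followed by one coarse signal earns at least $\bar V-\lambda_a(\log(1+I^*)+4)$. For every $\varepsilon>0$ there is a problem with payoffs in $[0,1]$ where this order earns at least $1-\varepsilon$ and every coarse-first strategy earns at most $\varepsilon$.

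Next take alternatives $j=1,2,\dots$ with i.i.d. states $\xi_j$ of any distribution. Each has $m$ sources $Y_1(\xi_j),\dots,Y_m(\xi_j)$, and every signal concerns one source of one alternative.

**Proposition 2.** Let $F$ be a set of states with $P(\xi_j\in F\mid Y_i(\xi_j))\le\delta$ almost surely for every $i$. A strategy with total information $I$ chooses an alternative whose state is in $F$ with probability at most $C(1+I)(m\delta)^{1/101}$, where $C$ is an absolute constant.

Unrestricted signals find such an alternative with at most $\log(1/P(F))+1$ nats. Signals about one source at a time need a power of $1/\delta$.

## 6 Comparative Statics and Policy Implication

Return to the model of Section 3. Call a maximizer $y$ in $w(R^*)$ a *target score*.

**Corollary 1.** Lowering either price weakly raises $R^*$. If $R^*$ rises strictly, every new target score is at least as large as every old one.

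**Corollary 2.** Let $d=2$ and $r\ge1$. Put $a=\min(a_1,a_2)$ and $b=\sigma_{\{1,2\}}^2$. It is optimal to fix first the input with the larger main-effect variance, and

$$
\lambda_aR^*=a_1+a_2+\frac{b\,\max\{2a+b-ra,\ 0\}}{a+rb}.
$$

These limits suggest two lessons for extension services. A subsidy to information about combinations has no effect until it brings $r$ below $\bar r$. A subsidy to averages can push $r$ above $\bar r$ and end the use of cells, but it does not lower the target score. So in this model, neglect of interactions after an intervention is not by itself evidence of harm.

## 7 Literature

The closest paper is Ghosh (2018). The two sources, the definition of selective learning and the entropy cost with two prices are hers. Schwartzstein (2014) and Hanna, Mullainathan and Schwartzstein (2014) study agents who fail to notice relevant variables. Here the DM knows the prior, and the neglect follows from the cost of selecting on several sources together.

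In rational inattention (Sims 2003; Matějka and McKay 2015), signals are unrestricted. Walker-Jones (2019) prices different partitions differently. He derives his cost from the problem of learning the state fully and then applies it to arbitrary signals. The cost in $\bar V$ is its two-price form, and Fosgerau, Melo, de Palma and Shum (2020) relate generalized entropy costs to nested logit. Proposition 1 implements this cost sequentially for nested sources, up to a logarithm. Theorem 1 shows that with crossed sources the same count of information no longer gives the value.

Liang, Mu and Syrgkanis (2022) solve a dynamic problem with correlated Gaussian sources. Their DM learns about one linear combination of attributes through Brownian signals. Mine designs his signals and chooses among all combinations.

Two ideas come from information theory. The guarantee in Proposition 1 is a short application of the strong functional representation lemma of Li and El Gamal (2018), which builds on Harsha, Jain, McAllester and Radhakrishnan (2010). The two-stage step uses the same idea with actual cells. Lemma 6 and Proposition 2 are related to the Hellinger "cut-and-paste" arguments of communication complexity (Bar-Yossef, Jayram, Kumar and Sivakumar 2004; Jayram 2009; Braverman, Garg, Ma, Nguyen and Woodruff 2016). What is needed here is a version that identifies the source through which a level is first noticed. That is what yields an exact constant when sources overlap.

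## 8 Conclusion

With entropy costs, Gaussian effects and rare good combinations, the problem of learning from cells and averages has an explicit solution for any number of inputs. Selective learning is optimal above a price ratio determined by the variances alone. When averages are cheaper but the ratio is below that threshold, the DM should use cells to shortlist and averages to confirm. Finitely many levels, and prices that vary with the size of a cell, are not covered.

## A Appendix: proofs

### A.1 Proof of Lemma 1

I use the Donsker–Varadhan inequality $\mathrm{KL}(\nu\Vert\mu)\ge E_\nu f-\log E_\mu e^f$. If $\mu$ is standard normal on $\mathbb R^m$, it gives

$$
\mathrm{KL}(\nu\Vert\mu)\ge\tfrac{1-\varepsilon}{2}E_\nu|G|^2-\tfrac m2\log\tfrac1\varepsilon. \tag{2}
$$

Let $\mathcal H$ be the final history. By the chain rule, $I_a+I_c=I(\omega;\mathcal H)$, which is the expected divergence of the posterior from the prior. Given $\mathcal H$, the choice $X$ is fixed. Restrict both laws to the effects $G_{X_T}$ and apply (2). This gives the first bound.

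Let $\mathcal M$ be the family of all main effects. Given $\mathcal M$, an average signal carries no information about $\omega$. A cell signal carries no more than it does without conditioning, because $\mathcal M$ is a function of $\omega$. Hence $I_c\ge I(\omega;\mathcal H\mid\mathcal M)$. Given $\mathcal M$, the other effects are still independent standard normals, so (2) gives the second bound. ∎

### A.2 Marked rounds

This subsection holds for any prior and any sources. At histories of probability zero, define the strategy and $p_t$ arbitrarily. After the DM stops, let rounds continue with no source and no marks.

Consider a round with laws $q=q_t$ and $p=p_t$, and put $H=1-\sum_o\sqrt{q(o)p(o)}$. If the signal $o$ has $q(o)>2p(o)$, *mark* the round. Otherwise mark it independently with probability $H$. Marks are a device of the proof, and the DM does not see them.

The probability of drawing $o$ without a mark is $f(o)p(o)$, where

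$$
f=(1-H)\,\frac qp\,\mathbf 1\{q\le2p\}\in[0,2].
$$

Let $h=1-E_pf$ be the probability of a mark. It depends only on the history and the value of the source.

Recall that $\sum_o(\sqrt q-\sqrt p)^2=2H\le\mathrm{KL}(q\Vert p)$. On $\{q>2p\}$ we have $q\le12(\sqrt q-\sqrt p)^2$. Therefore

$$
H\le h\le25H\le13\,\mathrm{KL}(q\Vert p). \tag{3}
$$

In particular, the expected number of marks is at most 13 times the total information.

For $x\ge0$ we have $(x\mathbf 1\{x\le2\}-1)^2\le6(\sqrt x-1)^2$. With $x=q/p$, also $|f-1|\le|x\mathbf 1\{x\le2\}-1|+H$. Hence

$$
E_p(f-1)^2\le24H+2H^2\le26h. \tag{4}
$$

Now fix a set $\mathcal G$ of sources. Suppose the state splits into independent parts $(\xi,\omega')$, where $\xi$ affects only sources in $\mathcal G$. Let $P$ be the true law of the state and the marked history. Let $Q$ be the law obtained when every round with a source in $\mathcal G$ instead draws its signal from $p_t$ and is left unmarked. Under $Q$, the part $\xi$ is independent of $\omega'$ and the marked history jointly.

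Let $f_t,h_t$ be as above when $s_t\in\mathcal G$, and set $f_t=1$, $h_t=0$ otherwise. Let $\tau$ be the first marked round with a source in $\mathcal G$. Put $\alpha=P(\tau<\infty)$ and $\gamma=1/50$.

**Lemma 6.** There is an absolute constant $C$ such that the following hold for all $K\ge3$.

(i) $E_Q\min\{1,\sum_th_t\}\le C\alpha$.

(ii) If $e_t\in\{0,1\}$ depends on the state and the history before round $t$, then
$$
P(\tau<\infty,\ e_\tau=1)\le CK^{-\gamma}\alpha+2K^2E_Q\min\Big\{1,\sum_te_th_t\Big\}.
$$

(iii) If $\zeta$ is a stopping time of the marked history and $F$ is an event determined by $\xi$, then
$$
P(\zeta<\tau,\ F)\le CK^{-\gamma}\alpha+CK\,P(F)\big(P(\zeta<\infty)+\alpha\big).
$$

*Proof.* Use the filtration generated by the state and the marked history. Put

$$
D_t=\prod_{i\le t}f_i,\qquad V_t=\sum_{i\le t}h_i,\qquad U_t=\sum_{i\le t}D_{i-1}h_i .
$$

For any event $\mathcal E$ determined by time $t$,

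$$
P(\mathcal E,\tau>t)=E_Q[D_t;\mathcal E],\qquad P(\mathcal E,\tau=t+1)=E_Q[D_th_{t+1};\mathcal E]. \tag{5}
$$

In particular $E_QU_\infty=\alpha$.

Let $\rho$ be the first time that $|D_t-1|>1/2$ or $V_t>1$. The process $M_t=D_t-1+U_t$ is a $Q$-martingale. By (4), its increments have conditional variance at most $26D_{t-1}^2h_t$, which is at most $39D_{t-1}h_t$ for $t\le\rho$. So $E_QM_{t\wedge\rho}^2\le39\alpha$.

Also $V_t\le2U_t$ for $t\le\rho$. Thus on $\{\rho<\infty\}$ either $|M_\rho|>1/4$ or $U_\rho>1/4$. The Chebyshev and Markov inequalities give

$$
Q(\rho<\infty)\le628\,\alpha. \tag{6}
$$

On $\{\rho=\infty\}$ we have $V_\infty\le2U_\infty$. This proves (i).

Next, $f^{1+\gamma}\le f(1+\gamma(f-1))$. Together with (4) this gives

$$
E_pf^{1+\gamma}\le1-(1+\gamma)h+26\gamma h=1-h/2 .
$$

So $N_t=D_t^{1+\gamma}e^{V_t/2}$ is a nonnegative $Q$-supermartingale. Since $D_\rho\le3$ and $V_\rho\le2$, we have $N_\rho\le9$.

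Let $\nu\ge\rho$ be the first time that $D_t>K$ or $V_t>K$. Optional stopping gives $E_Q[N_\nu;\nu<\infty]\le9Q(\rho<\infty)$.

I claim that $D_\nu\le K^{-\gamma}(1+N_\nu)$. This is clear if $D_\nu>K$ or $D_\nu\le1/K$. Otherwise $V_\nu>K$, and then $D_\nu\le K^\gamma e^{-K/2}N_\nu\le K^{-\gamma}N_\nu$. By (5) and (6),

$$
P(\nu<\tau)=E_Q[D_\nu;\nu<\infty]\le CK^{-\gamma}\alpha. \tag{7}
$$

For (ii), equation (5) gives

$$
P(\tau<\infty,\ \tau\le\nu,\ e_\tau=1)=E_Q\sum_{t\le\nu}D_{t-1}e_th_t .
$$

In this sum $D_{t-1}\le K$ and $\sum_{t\le\nu}h_t\le K+1$. So the sum is at most $2K^2\min\{1,\sum_te_th_t\}$. Adding (7) proves (ii).

For (iii), equation (5) and independence under $Q$ give

$$
P(\zeta<\tau,\ \zeta<\nu,\ F)\le K\,P(F)\,Q(\zeta<\infty).
$$

Since $D_t\ge1/2$ before $\rho$, we also have $Q(\zeta<\infty)\le2P(\zeta<\infty)+Q(\rho<\infty)$. Now use (6) and (7). ∎

### A.3 Proof of Lemma 5

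A strategy with cost at most 1 has information at most $CL$. By (3) it produces at most $CL$ marks in expectation.

For a combination $c$, let $\tau_c$ be the first marked round whose source contains $c$. A source contains fewer than $2^d$ combinations, so

$$
\sum_cP(\tau_c<\infty)\le CL. \tag{8}
$$

Put $u=\log L$ and $K=L^{100}$, so that $K^{-\gamma}=L^{-2}$.

**Step 1: the first mark of a level.** Fix a level $\ell$ of input $k$ and an interaction $T\ni k$. Let

$$
(\kappa,\kappa')=(\sigma_T,\sigma_k)\big/\sqrt{\sigma_T^2+\sigma_k^2}.
$$

In this step $c$ ranges over the combinations that contain $\ell$ and have $T(c)=T$. Say that $c$ *lags* $\ell$ if

$$
G_\ell\ge u\quad\text{and}\quad\kappa G_\ell-\kappa'G_c\ge u .
$$

Apply Lemma 6 with $\mathcal G$ the sources containing $\ell$, and $\xi$ the effects of all combinations containing $\ell$. Let $e_t=1$ if $s_t$ contains a lagging $c$. I claim that

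$$
E_Q\min\Big\{1,\sum_te_th_t\Big\}\le2e^{-\kappa u^2/2}\,E_Q\min\Big\{1,\sum_th_t\Big\}. \tag{9}
$$

Under $Q$, condition on the whole marked history and on all effects except $G_\ell$ and the $G_c$. These remaining effects are independent standard normals.

Each source contains at most one $c$. If it contains $c$, its score depends on the remaining effects only through $\sigma_kG_\ell+\sigma_TG_c$. Hence there are fixed functions $\psi_c$ with

$$
\min\Big\{1,\sum_{t:\,s_t\supseteq c}h_t\Big\}=\psi_c(\sigma_kG_\ell+\sigma_TG_c).
$$

Let $n$ be the standard normal density, and define

$$
\Phi(g)=\sum_c\int\psi_c(\sigma_kg+\sigma_Tx)\,n(x)\,dx .
$$

Define $\Phi^*(g)$ in the same way with the integrals restricted to $\kappa g-\kappa'x\ge u$, and set $\Phi^*(g)=0$ for $g<u$.

Given $G_\ell=g$, the expectation on the left of (9) is at most $\min\{1,\Phi^*(g)\}$, by concavity. The expectation on the right is at least

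$$
1-\prod_c(1-E\psi_c)\ \ge\ 1-e^{-\Phi(g)}\ \ge\ \tfrac12\min\{1,\Phi(g)\}.
$$

Now shift $(g,x)$ to $(g',x')=(g-\kappa u,\ x+\kappa'u)$. The shift preserves $\sigma_kg+\sigma_Tx$. On the lagging region,

$$
n(g)n(x)\le e^{-u^2/2}n(g')n(x'),\qquad n(g)\le e^{-\kappa u^2/2}n(g').
$$

Therefore

$$
n(g)\min\{1,\Phi^*(g)\}\le e^{-\kappa u^2/2}\,n(g')\min\{1,\Phi(g')\}.
$$

Integrating over $g$ proves (9).

By Lemma 6(i) and (ii), the probability that $\tau_\ell<\infty$ and $s_{\tau_\ell}$ contains a lagging $c$ is at most

$$
C\big(L^{-2}+K^2e^{-\kappa u^2/2}\big)P(\tau_\ell<\infty).
$$

Sum over $\ell$ and $T$, using (8). With probability at least $1-C/L$, no level's first marked source contains a combination that lags it.

**Step 2: unmarked combinations of noticed levels.** Define the time $t_\ell$ at which a level $\ell$ is *noticed* as follows. If $\tau_\ell<\infty$, then $t_\ell=\tau_\ell$. If $\tau_\ell=\infty$ and $\ell$ belongs to $X$, then $t_\ell$ is the round after the DM stops. Otherwise $t_\ell=\infty$.

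For a cell $c$, put $t_c=\max_{\ell\in c}t_\ell$, so that $t_c\le\tau_c$. Let $\zeta_c=t_c$ if at most $L^2$ marks have occurred by then, and $\zeta_c=\infty$ otherwise. This is a stopping time of the marked history.

If $\zeta_c<\infty$, each level of $c$ belongs to $X$ or to one of the first $L^2$ marked sources. So at most $(L^2+2)^d$ cells have $\zeta_c<\infty$.

Apply Lemma 6(iii) with $\mathcal G$ the sources containing $c$, with $\xi=G_c$, and with $F=\{|G_c|>u\}$. Summing over $c$ and using (8),

$$
\sum_cP(\zeta_c<\tau_c,\ |G_c|>u)\le\frac CL+CKe^{-u^2/2}\big((L^2+2)^d+CL\big)\le\frac{C'}L .
$$

More than $L^2$ marks occur with probability at most $C/L$. So with probability at least $1-C/L$, every cell with $t_c<\tau_c$ has $|G_c|\le u$.

**Step 3: conclusion.** Assume the conclusions of both steps. Order the inputs by the times at which the levels of $X$ are noticed, breaking ties arbitrarily.

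Let $T$ be an interaction with last input $k$. Put $c=X_T$ and $\ell=X_k$, so that $t_c=t_\ell$. If $t_c<\tau_c$, then $|G_c|\le u$. Otherwise $\tau_c=t_\ell=\tau_\ell$. In that case the first marked source of $\ell$ contains $c$, so $c$ does not lag $\ell$.

Now replace by zero each interaction effect of $X$ that is at most $u$ in absolute value. Lower each main effect of $X$ by $u/\kappa_0$, where $\kappa_0>0$ is the smallest value of $\kappa$ in Step 1. After division by $\sqrt L$, the result is attainable and lies within $Cu/\sqrt L$ of $z$. ∎

### A.4 Upper bounds in Lemmas 2–4 and Theorem 1

Strategies with cost above 1 have negative net payoff and can be ignored. In each case I find a random variable $\Lambda\ge0$ with two properties:

(a) the cost is at least $\frac{1-\varepsilon}2E\Lambda-C_\varepsilon/L$, for every $\varepsilon\in(0,1)$;

(b) $Z(X)\le\sqrt{R\Lambda}+C\log L/\sqrt L$ with probability at least $1-C/L$.

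The net payoff is then at most

$$
\sup_{y\ge0}\Big\{\varphi\Big(y+\frac{C\log L}{\sqrt L}\Big)-\frac{(1-\varepsilon)y^2}{2R}\Big\}+\frac{C+C_\varepsilon}{L}.
$$

The function $\varphi$ is bounded and upper semicontinuous. So this bound tends to $w(R)$ as $L\to\infty$ and then $\varepsilon\to0$.

**Lemma 2.** Take $\Lambda=\lambda_c\sum_Tz_T^2$. In both cases of the lemma, every nat has price at least $\lambda_c$. So Lemma 1 gives (a), and Cauchy–Schwarz gives (b).

**Lemma 3.** Take $\Lambda=\lambda_a\sum_kz_k^2$. Lemma 1 gives (a). The interaction effects are independent of the history. Hence those of $X$ are at most $\log L$ in absolute value with probability at least $1-C/L$. Cauchy–Schwarz then gives (b).

In the remaining two cases, write

$$
\lambda_aI_a+\lambda_cI_c=\lambda_a(I_a+I_c)+(\lambda_c-\lambda_a)I_c. \tag{10}
$$

**Lemma 4.** Let $\mathcal H_1$ be the history just before the first cell, or the final history if no cell is used. Its likelihood is a product of functions of single main effects. So given $\mathcal H_1$ all effects are independent, and only the main effects have changed law. Let $\rho_\ell$ be the posterior density of $G_\ell$ relative to its prior $\mu$. Then $I_a=E\sum_\ell\int\rho_\ell\log\rho_\ell\,d\mu$.

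Call $\ell$ *listed* if $\rho_\ell(G_\ell)\ge2$. Since $x\mathbf 1\{x\ge2\}\le6(x\log x-x+1)$, the expected number of listed levels is at most $6I_a\le CL$. The list is independent of the interaction effects. So with probability at least $1-C/L$, at most $L^2$ levels are listed, and every interaction effect among them is at most $\log L$ in absolute value.

Let $B$ be the set of inputs whose chosen level is listed. Put

$$
\Gamma=\sum_{k\notin B}z_k^2+\sum_{|T|\ge2}z_T^2,\qquad \Lambda=\lambda_a\sum_{k\in B}z_k^2+\lambda_c\Gamma .
$$

The interactions inside $B$ contribute at most $C\log L/\sqrt L$ to the score. Cauchy–Schwarz on the other terms gives (b) with $R=R_{ac}$.

The information $I_c$ is the expected divergence of the final posterior from the posterior given $\mathcal H_1$. Apply Donsker–Varadhan with $f=(1-\varepsilon)L\Gamma/2$, holding $X$ fixed. Given $\mathcal H_1$, the expectation of $e^f$ factorizes over the effects of $X$. Each factor is at most $1+2\varepsilon^{-1/2}$, because $\rho_\ell<2$ where $\ell$ is unlisted. So $I_c\ge(1-\varepsilon)L\,E\Gamma/2-C_\varepsilon$. Together with (10) and the first bound of Lemma 1, this gives (a).

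**Theorem 1.** Take

$$
\Lambda=\Lambda(z)=\lambda_a\sum_kz_k^2+\lambda_c\sum_{|T|\ge2}z_T^2 .
$$

Lemma 1 and (10) give (a). Since $\sqrt\Lambda$ is a norm, Lemma 5 reduces (b) to showing that $\sum_T\sigma_Tz_T\le\sqrt{R^*\Lambda(z)}$ for attainable $z$. Attainable vectors are closed under positive scaling, so it suffices to show

$$
2\sum_T\sigma_Tz_T-\Lambda(z)\le R^*. \tag{11}
$$

Take the order from Definition 2. Drop the terms with $\sigma_T=0$, which are nonpositive, and group the others by their last input. Write $\theta=z_k/\sigma_k$ and $\theta_T=z_T/\sigma_T$. The group of input $k$ is

$$
a_k(2\theta-\lambda_a\theta^2)+\sum_T\sigma_T^2(2\theta_T-\lambda_c\theta_T^2),
$$

where the sum runs over the interactions with last input $k$. Define

$$
g(x)=2(a_k+b_k)x-(\lambda_aa_k+\lambda_cb_k)x^2 .
$$

If $\theta\le1/\lambda_c$, moving $\theta$ and every $\theta_T$ to $1/\lambda_c$ can only increase the group, because $\lambda_a\le\lambda_c$. So the group is at most $g(1/\lambda_c)$.

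If $\theta>1/\lambda_c$, attainability says that each $\theta_T$ is zero or at least $\theta$. Each interaction term is then at most $\sigma_T^2\max\{0,2\theta-\lambda_c\theta^2\}$. So the group is at most $\max\{a_k(2\theta-\lambda_a\theta^2),\ g(\theta)\}$.

The maxima of these two quadratics are the two terms in (1). Summing over $k$ proves (11). ∎

### A.5 Strategies that attain the bounds

I use two elementary facts.

First, $P(N(0,v/L)\ge x)=\exp(-Lx^2/(2v)+O(\log L))$. Conditional on this event, the excess over $x$ tends to zero in probability. Both statements are uniform for $x$ in a compact subset of $(0,\infty)$.

Second, the information of a round can only increase if $p_t$ is replaced by another reference law. Suppose noiseless yes/no questions are asked until the first yes, with $\bar n$ questions in expectation. Using the reference law Bernoulli$(p)$ with $p\le1/2$, their total information is at most

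$$
\log(1/p)+2p\bar n. \tag{12}
$$

Suppose the inputs in a set $S$ have been fixed at $x_S$, that no signal has involved any other input, and that $Z(x_S)\to y_0$ in probability. For empty $S$ put $y_0=0$. Each step below has an intensity $\theta>0$ and a small tolerance $\delta>0$.

**Average step for input $k$.** Ask of successive levels whether their score is at least $\theta a_k$, and keep the first that is. By (12) the cost is at most $\lambda_aa_k\theta^2/2+o(1)$. The new interactions are independent of all signals so far. Hence the score of the enlarged combination tends to $y_0+\theta a_k$.

The other two steps begin, when $S$ is nonempty, by asking whether $|Z(x_S)-y_0|\le\delta$. If not, the DM stops with an arbitrary choice. This check costs $O(1/L)$ and fails with probability $o(1)$. Below I condition on a value of $Z(x_S)$ that passes it.

**Cell step for all remaining inputs.** Put $v=\sum_{T\not\subseteq S}\sigma_T^2$. Candidate $j$ extends $x_S$ by level $j$ of every remaining input. The candidates' score increments are i.i.d. $N(0,v/L)$.

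Call a candidate a *hit* if its score is at least $y_0+\theta v$. The hit probability $p_h$ is at least

$$
p_0=P(N(0,v/L)\ge\theta v+\delta).
$$

Scan until the first hit. By (12) with $p=p_0$, the cost is at most $\lambda_cv\theta^2/2+O(\delta)+o(1)$.

**Two-stage step for input $k$.** Put $v=a_k+b_k$. Candidate $j$ extends $x_S$ by level $j$ of input $k$. Define hits, $p_h$ and $p_0$ as above, with this $v$. A candidate *passes* if the score of its new level alone is at least $\theta a_k-2\delta$. Let $p_a$ be the probability of passing, and put $\eta=p_0/(Lp_a)$. Then

$$
\frac1L\log\frac1{p_a}=\frac{a_k\theta^2}2+O(\delta)+o(1),\qquad
\frac1L\log\frac1\eta=\frac{b_k\theta^2}2+O(\delta)+o(1).
$$

This step is used only when $b_k>0$, so $\eta<1$ for small $\delta$ and large $L$.

For each candidate, take a cell signal that equals 1 on a hit, and equals 1 with probability $\eta$ otherwise. If it equals 1, ask the average whether the candidate passes. Stop at the first yes.

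The score of the new level is $a_k/v$ times the candidate's increment, plus an independent centered normal with variance $O(1/L)$. On a hit the increment is at least $\theta v-\delta$. So $\beta=P(\text{pass}\mid\text{hit})$ tends to 1, uniformly in the conditioning. The expected number of candidates examined is at most $1/(\beta p_h)$. Wald's identity now gives three bounds.

1. The expected number of hits examined is at most $1/\beta$. Against the reference law Bernoulli$(\eta)$, a cell signal has divergence $\log(1/\eta)$ on a hit and zero otherwise. So the cell information is at most $\beta^{-1}\log(1/\eta)$.
2. The expected number of average questions is at most $(p_h+\eta)/(\beta p_h)\le\beta^{-1}(1+1/(Lp_a))$. By (12), their information is at most $\log(1/p_a)+O(1)$.
3. The step ends on a non-hit with probability at most $\eta p_a/(\beta p_h)\le1/(\beta L)$.

So the cost is at most $(\lambda_aa_k+\lambda_cb_k)\theta^2/2+O(\delta)+o(1)$. The new score tends to $y_0+\theta v$, and it is at least this value with probability tending to one.

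**Assembling the steps.** Each step $i$ adds $\theta_iv_i$ to the score at cost $\chi_i\theta_i^2/2+O(\delta)+o(1)$:

| Step | $v_i$ | $\chi_i$ |
|---|---|---|
| Average | $a_k$ | $\lambda_aa_k$ |
| Cell | $\sum_{T\not\subseteq S}\sigma_T^2$ | $\lambda_cv_i$ |
| Two-stage | $a_k+b_k$ | $\lambda_aa_k+\lambda_cb_k$ |

Lemma 2 uses one cell step. Lemma 3 uses $d$ average steps. Lemma 4 uses average steps on a maximizing $B$, followed by a cell step if any input remains. Theorem 1 uses the sweep. In each case the claimed efficiency is $R=\sum_iv_i^2/\chi_i$.

Suppose $y>0$ attains $w(R)$, and set $\theta_i=yv_i/(R\chi_i)$. The increments sum to $y$, and the costs sum to $y^2/(2R)+O(\delta)+o(1)$. If the last step is an average step, raise its threshold by $\delta$. In every case $P(Z(X)\ge y)\to1$.

All these signals are allowed. For a combination that is not full, $\pi$ determines the score. For a full combination the only threshold used is $y$. Optimality of $y$ gives $\varphi(y')<\varphi(y)$ for all $y'<y$. So $\{Z(x)\ge y\}=\{\pi(x)\ge\varphi(y)\}$.

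Letting $L\to\infty$ and then $\delta\to0$ yields $w(R)$.

It remains to treat $w(R)=\varphi(0)$. Average steps with arbitrarily small positive intensities approach this value. With cells only, scan disjoint full cells until one pays at least $\varphi(0)$. Each does so with probability at least $1/2$, so the cost is $O(1/L)$. This completes the proofs of Lemmas 2–4 and Theorem 1. ∎

### A.6 Proofs of Theorem 2 and the corollaries

Part 1 follows from Lemmas 2 and 3, since there is at least one interaction.

For $r\ge1$ and any $a>0$, $b\ge0$,

$$
\lambda_a\Big[\frac{(a+b)^2}{\lambda_aa+\lambda_cb}-\frac a{\lambda_a}\Big]
=\frac{b(2a+b-ra)}{a+rb}=b(2-r)+\frac{b^2(r-1)^2}{a+rb}. \tag{13}
$$

So the two-stage term for input $k$ is strictly larger exactly when $b_k>0$ and $r<2+b_k/a_k$. The value of $b_k$ is largest when $k$ comes last. Hence $R^*=R_a$ if and only if $r\ge\bar r$. This proves part 3.

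Let $1<r<\bar r$. If $B$ contains every input, its value in Lemma 4 is $R_a<R^*$. For any other $B$, order the inputs of $B$ first. Then $T\not\subseteq B$ exactly when the last input of $T$ is outside $B$. For each $k\notin B$,

$$
\frac{(a_k+b_k)^2}{\lambda_aa_k+\lambda_cb_k}>\frac{a_k+b_k}{\lambda_c}.
$$

So again the value of $B$ is below $R^*$, and $R_{ac}<R^*$.

If $w(R_{ac})$ is attained at some $y>0$, the same $y$ shows that $w(R^*)>w(R_{ac})$. Otherwise $w(R_{ac})=\varphi(0)$, which is less than $w(R^*)$ by hypothesis.

For the factor $4/3$, take a maximizing order and put $m_k=\max\{a_k/\lambda_a,\ (a_k+b_k)/\lambda_c\}$. Let $B$ be the set of inputs for which the first term attains this maximum. This choice gives $R_{ac}\ge\sum_km_k$. Since $\lambda_a\ge a_k/m_k$ and $\lambda_c\ge(a_k+b_k)/m_k$,

$$
\frac{(a_k+b_k)^2}{\lambda_aa_k+\lambda_cb_k}\le m_k\,\frac{(a_k+b_k)^2}{a_k^2+a_kb_k+b_k^2}\le\frac43m_k .
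$$

Summing over $k$ completes part 2.

For Corollary 1, both formulas for $R^*$ are nonincreasing in each price, and they agree at equal prices. Let $y$ and $y'$ be target scores for $R<R'$. Adding their optimality inequalities gives $(y'^2-y^2)(1/R-1/R')\ge0$, so $y'\ge y$.

Corollary 2 follows from (13), whose last expression is nonincreasing in $a$. ∎

### A.7 Proof of Proposition 1

As in A.1, $I_a+I_c\ge I(X;\omega)$ and $I_c\ge I(X;\omega\mid A)$. Then (10) gives the upper bound $\bar V$.

Theorem 1 of Li and El Gamal (2018), converted to nats, gives the following. For finite random variables $(A,X)$ there is a finite random variable $W$, independent of $A$, such that $X=g(A,W)$ for some function $g$ and

$$
H(X\mid W)\le I(X;A)+\log(1+I(X;A))+4 .
$$

Apply this at a maximizer, and make $W$ conditionally independent of $\omega$ given $(A,X)$. Let the fine signal be $W$. Its information is

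$$
I(W;\omega)=I(W;\omega\mid A)=I(X;\omega\mid A).
$$

Let the coarse signal be $g(A,W)$. Its information is $H(X\mid W)$. Choosing the action it reports gives the stated payoff.

For the last claim, let $A=(A_1,\dots,A_m)$ be uniform on $\{1,\dots,n\}^m$. Let $J$ be an independent uniform index in $\{1,\dots,m\}$. The state is $(A,J)$, and the payoff is $\mathbf 1\{X=A_J\}$. Put $\lambda_c=1/\log n$ and $\lambda_a=\lambda_c/m$.

Learning $J$ and then $A_J$ costs $\log m/\log n+1/m$.

Under a coarse-first strategy, let $\mathcal H_1$ be the history of the coarse signals. Since the $A_i$ are independent,

$$
I(\mathcal H_1;A_J)\le\frac1m\sum_iI(\mathcal H_1;A_i)\le\frac{I_a}m .
$$

Fano's inequality then gives $P(X=A_J)\log n-\log2\le I_a/m+I_c$. So the net payoff is at most $\log2/\log n$. Take $m$ large and then $n$ large. ∎

### A.8 Proof of Proposition 2

Apply Lemma 6 with $\mathcal G$ the sources of alternative $j$ and $\xi=\xi_j$. Write $\tau_j$ and $\alpha_j$ for the corresponding $\tau$ and $\alpha$.

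Under $Q$, we have $\sum_th_t=\sum_ig_i(Y_i(\xi_j))$, where the functions $g_i$ are determined by the history and are independent of $\xi_j$. Hence

$$
E_Q\Big[\mathbf 1\{\xi_j\in F\}\min\Big\{1,\sum_th_t\Big\}\Big]\le\delta\sum_iE_Q\min\{1,g_i(Y_i(\xi_j))\}\le Cm\delta\,\alpha_j,
$$

where the last step uses part (i). Part (ii) now gives

$$
P(\tau_j<\infty,\ \xi_j\in F)\le C(K^{-\gamma}+K^2m\delta)\,\alpha_j .
$$

Let $\zeta$ be the DM's stopping time if he chooses $j$, and $\infty$ otherwise. Part (iii) gives

$$
P(X=j,\ \tau_j=\infty,\ \xi_j\in F)\le CK^{-\gamma}\alpha_j+CK\delta\,\big(P(X=j)+\alpha_j\big).
$$

By (3), $\sum_j\alpha_j\le13I$. Summing both bounds over $j$ gives

$$
P(\xi_X\in F)\le C(1+I)(K^{-\gamma}+K^2m\delta).
$$

Take $K=(m\delta)^{-50/101}$. If this is below 3, the claim is trivial for $C\ge2$. ∎
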